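# A SHORT LINEAR ALGEBRA PROOF OF THE CONVEX ANALYSIS CRITERION FOR BLIND SEPARATION OF NON-NEGATIVE SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a short proof of the blind source separation (BSS) criterion of Chan, Ma, Chi and Wang. The assumptions are theirs: there is no noise, the sources are non-negative, each source is active alone at some sample, and the mixing matrix has unit row sums and full column rank. The criterion identifies the sources with the extreme points of a polyhedron computed from the observations, and recognizes these points by a rank test. We derive both statements from one change of basis, without characterizing affine hulls, solving an optimization problem, or invoking the theory of polyhedra. The proof also gives the value of the tested rank at every point of the polyhedron: it is the number of sources absent from that point.

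***Index Terms*—** Blind separation, Non-negative sources, Extreme points, Barycentric coordinates

## 1. INTRODUCTION

Blind source separation asks for the recovery of signals from mixtures whose weights are unknown. In imaging and spectroscopy the signals are often correlated, but they are non-negative, and each may have a sample at which all the others vanish. Donoho and Stodden [4] used a condition of this kind to study uniqueness of non-negative matrix factorization, and Naanaa and Nuzillard [5] used one to separate spectra. Chan, Ma, Chi and Wang [1] turned it into a geometric criterion. Under assumptions (A1)–(A4) below, and without noise, the sources correspond to the extreme points of a polyhedron formed from the mean and the principal components of the observations.

The proof in [1] combines four lemmas with the solution of a nonconvex least squares problem. One of the lemmas is stated without proof, and another is a general theorem on polyhedra quoted from [10]. The framework was developed further in [2], [3]. Related results have since appeared in other fields. Blanchard and Scott [6] and Katz-Samuels *et al.* [7] recover distributions from their mixtures under *joint irreducibility*, which requires that a combination of the sources be a distribution only if its coefficients are non-negative. Srisoparp and Ponnoprat [8] prove that a separable non-negative basis of a subspace is unique up to order and scaling.

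This paper proves the whole of [1, Theorem 1], including its extreme point test, by elementary linear algebra. The proof shows that the principal components and the mean form a basis of the source span, and then evaluates both the constraints and the test in the basis of sources.

Several ingredients are not new. Reading the sign of a coefficient at a sample where its source is alone is the idea of [1, Lemma 2], and is also why separability implies joint irreducibility [7]. Centering the data and the factors by the same vector is customary in simplex-structured factorization; see, e.g., [9]. Relating a separable factor to a basis of its span by an invertible matrix is a standard device, used for instance in [8], and barycentric coordinates are classical. Our contribution is to arrange these ideas so that, together with a direct rank count, they suffice for the entire theorem.

## 2. SYSTEM MODEL

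Let $\mathbf S=[\mathbf s_1,\dots,\mathbf s_N]\in\mathbb R^{L\times N}$ hold $N$ sources of length $L$, and let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_M]\in\mathbb R^{L\times M}$ hold $M$ observations. The noise-free model is

$$\mathbf X=\mathbf S\mathbf A^T, \tag{1}$$

where $\mathbf A\in\mathbb R^{M\times N}$ is unknown. We write $\mathbf 1$ for an all-one vector, $\mathbf e_i$ for the $i$th unit vector, $\succeq$ for entrywise inequality, and $\mathcal R(\cdot)$ for the column space. An empty matrix has rank zero. The hypotheses of [1, Theorem 1] are as follows.

**(A1)** $\mathbf s_i\succeq\mathbf 0$ for every $i$.

**(A2)** Every source $i$ has a sample $\ell_i$ at which $s_i[\ell_i]>0$ and all the other sources are zero.

**(A3)** $\mathbf A\mathbf 1=\mathbf 1$.

**(A4)** $\operatorname{rank}\mathbf A=N$, so that in particular $M\ge N$.

The entries of $\mathbf A$ may have either sign. The samples $\ell_i$ are necessarily distinct, so $L\ge N$.

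The affine set fitting solution of [1] is the pair

$$\mathbf d=\tfrac1M\mathbf X\mathbf 1,\qquad \mathbf C=[\mathbf q_1,\dots,\mathbf q_{N-1}], \tag{2}$$

where the $\mathbf q_k$ are orthonormal eigenvectors for the $N-1$ largest eigenvalues of $\mathbf U\mathbf U^T$, and $\mathbf U=\mathbf X-\mathbf d\mathbf 1^T$. The criterion concerns the polyhedron

$$\mathcal F=\{\boldsymbol\alpha\in\mathbb R^{N-1}\mid \mathbf C\boldsymbol\alpha+\mathbf d\succeq\mathbf 0\}. \tag{3}$$

For $\boldsymbol\alpha\in\mathcal F$, let $Z=Z(\boldsymbol\alpha)$ be the set of samples at which $\mathbf C\boldsymbol\alpha+\mathbf d$ vanishes. A subscript $Z$ selects the corresponding rows of a matrix or vector.

## 3. BSS CRITERION BY A CHANGE OF BASIS

This section records the one fact about convexity that we need and then states the results. Their proofs are collected in Section 6.

### 3.1. A Basic Fact of Convex Analysis

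A point of a convex set is *extreme* if it does not lie strictly between two distinct points of the set. Affine bijections preserve this property. The extreme points of the unit simplex

$$\Delta=\{\boldsymbol\theta\in\mathbb R^N\mid\boldsymbol\theta\succeq\mathbf 0,\ \mathbf 1^T\boldsymbol\theta=1\}$$

are $\mathbf e_1,\dots,\mathbf e_N$. Indeed, if $\mathbf e_i$ lies strictly between two points of $\Delta$, both vanish outside position $i$ and hence equal $\mathbf e_i$. Any other $\boldsymbol\theta\in\Delta$ has two positive entries $\theta_i,\theta_j$, and is the midpoint of $\boldsymbol\theta\pm\varepsilon(\mathbf e_i-\mathbf e_j)\in\Delta$ for small $\varepsilon>0$.

### 3.2. Coordinates of the Sources

Subtracting the mean from both sides of (1) shows that each source can be expressed through $\mathbf C$ and $\mathbf d$.

**Lemma 1.** *Under* (A1)–(A4), *there are $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_N\in\mathbb R^{N-1}$ with $\mathbf C\boldsymbol\alpha_i+\mathbf d=\mathbf s_i$. In matrix form,*

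$$\mathbf S=[\mathbf C\ \ \mathbf d]\,\mathbf V,\qquad 
\mathbf V=\begin{bmatrix}\boldsymbol\alpha_1&\cdots&\boldsymbol\alpha_N\\ 1&\cdots&1\end{bmatrix}\in\mathbb R^{N\times N}. \tag{4}$$

*The matrix $\mathbf V$ is invertible.*

We may therefore assign to each $\boldsymbol\alpha\in\mathbb R^{N-1}$ its barycentric coordinates

$$\boldsymbol\theta=\mathbf V^{-1}\begin{bmatrix}\boldsymbol\alpha\\1\end{bmatrix},\qquad\text{which satisfy}\qquad \mathbf C\boldsymbol\alpha+\mathbf d=\mathbf S\boldsymbol\theta. \tag{5}$$

Since the last row of $\mathbf V$ is $\mathbf 1^T$, the map $\boldsymbol\alpha\mapsto\boldsymbol\theta$ is an affine bijection onto the hyperplane $\mathbf 1^T\boldsymbol\theta=1$. It sends $\boldsymbol\alpha_i$ to $\mathbf e_i$.

### 3.3. Active Constraints, Extreme Points, and Separation

In these coordinates, feasibility is a condition on signs and the rank of the active constraints is a count of zeros.

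**Lemma 2.** *Under* (A1)–(A4), *we have $\boldsymbol\alpha\in\mathcal F$ if and only if $\boldsymbol\theta\succeq\mathbf 0$. In that case,*

$$\operatorname{rank}\mathbf C_{Z(\boldsymbol\alpha)}=\#\{j\mid\theta_j=0\}. \tag{6}$$

The criterion follows at once.

**Theorem 1 (BSS criterion of [1]).** *Consider the model* (1) *under* (A1)–(A4), *with $\mathbf C,\mathbf d,\mathcal F$ given by* (2) *and* (3).

*(a) The set $\mathcal F$ has exactly $N$ extreme points $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_N$, and is their convex hull. They yield the sources through $\mathbf s_i=\mathbf C\boldsymbol\alpha_i+\mathbf d$.*

*(b) A point $\boldsymbol\alpha\in\mathcal F$ is extreme if and only if the rows $\mathbf c_n^T$ of $\mathbf C$ with $\mathbf c_n^T\boldsymbol\alpha+d_n=0$ include $N-1$ linearly independent ones.*

**Remark.** In [1], the pair (2) arises by minimizing the sum of squared distances from the observations to an affine set $\tilde{\mathbf d}+\mathcal R(\tilde{\mathbf C})$ of dimension $N-1$. Our proof does not use this optimality, but it does establish it under the hypotheses of the theorem. The proof of Lemma 1 gives $\mathcal R(\mathbf U)\subseteq\mathcal R(\mathbf C)$, so (2) has zero error. Any other minimizer then has zero error too, and (A3), (A4) give

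$$\mathcal R(\mathbf S-\tilde{\mathbf d}\mathbf 1^T)=\mathcal R(\mathbf X-\tilde{\mathbf d}\mathbf 1^T)\subseteq\mathcal R(\tilde{\mathbf C}).$$

Hence it also admits a factorization (4). The rest of the proof uses nothing else about the pair, so Theorem 1 holds for every minimizer.

## 4. COMPARISON WITH EARLIER PROOFS

Table 1 sets the two arguments side by side. The comparison is with the text of [1]. The later accounts [2], [3] are cited from memory; as we recall them, they follow the same route. The results of [6]–[8] concern recovery or uniqueness of the factors, rather than the polyhedron (3) and its rank test.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Relate the sources to $(\mathbf C,\mathbf d)$ | Equality of two affine hulls (Lemma 1 there), then a least squares problem solved by projection, differentiation and trace maximization (Proposition 1) | The centering identity (8) |
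| Find the extreme points of $\mathcal F$ | A convex hull identity in $\mathbb R^L$ (Lemma 2 there), then transfer of the hull and its extreme points to $\mathbb R^{N-1}$ (Lemma 3) | The same sign observation, used once in the coordinates (5) |
| Justify the rank test | A quoted theorem on general polyhedra (Lemma 4) | Counting the non-zero columns of $\mathbf S_Z$ |

**Table 1.** The steps in the two proofs of Theorem 1.

The main savings are in the first and last rows. Without noise, the centered data have rank at most $N-1$, so there is nothing to optimize. Under (A1) and (A2), the non-zero columns of $\mathbf S_Z$ are visibly independent, so the rank can be read off. The two general results that we bypass, least squares fitting of noisy data and the rank test for arbitrary polyhedra, are not assertions of Theorem 1, and we neither use nor reprove them.

## 5. CONCLUSIONS

We have proved the noise-free criterion of Chan, Ma, Chi and Wang under its original assumptions (A1)–(A4). The only tools are elementary facts about rank and the spectral theorem, which is already needed to define $\mathbf C$. Formula (6) also gives the validation step a meaning away from the extreme points: for any $\boldsymbol\alpha\in\mathcal F$, the signal $\mathbf C\boldsymbol\alpha+\mathbf d$ is a mixture of exactly $N-\operatorname{rank}\mathbf C_Z$ sources.

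## 6. APPENDIX

Assumption (A2) enters through the identity

$$(\mathbf S\mathbf h)[\ell_j]=s_j[\ell_j]\,h_j\quad\text{for all }\mathbf h\in\mathbb R^N,\qquad\text{where } s_j[\ell_j]>0. \tag{7}$$

**Proof of Lemma 1.** Put $\mathbf S_0=\mathbf S-\mathbf d\mathbf 1^T$. By (1) and (A3),

$$\mathbf U=\mathbf S_0\mathbf A^T. \tag{8}$$

By (A4), $\mathbf A^T$ is onto, so $\mathcal R(\mathbf U)=\mathcal R(\mathbf S_0)$. This space has dimension at most $N-1$, because $\mathbf S_0(\mathbf A^T\mathbf 1)=\mathbf U\mathbf 1=\mathbf 0$ and $\mathbf A^T\mathbf 1\ne\mathbf 0$ (its entries sum to $M$). Thus $\mathbf U\mathbf U^T$ has at most $N-1$ non-zero eigenvalues, and

$$\mathcal R(\mathbf S_0)=\mathcal R(\mathbf U)=\mathcal R(\mathbf U\mathbf U^T)\subseteq\mathcal R(\mathbf C).$$

Each $\mathbf s_i-\mathbf d$ is therefore of the form $\mathbf C\boldsymbol\alpha_i$, which is (4). If $\mathbf V\mathbf h=\mathbf 0$, then $\mathbf S\mathbf h=\mathbf 0$ by (4), and $\mathbf h=\mathbf 0$ by (7). So the square matrix $\mathbf V$ is invertible. ∎

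**Proof of Lemma 2.** By (5), $\boldsymbol\alpha\in\mathcal F$ means $\mathbf S\boldsymbol\theta\succeq\mathbf 0$. This implies $\boldsymbol\theta\succeq\mathbf 0$ by (7), and the converse holds by (A1).

Now let $\boldsymbol\alpha\in\mathcal F$. Since $\mathbf d_Z=-\mathbf C_Z\boldsymbol\alpha$ and $\mathbf V$ is invertible, (4) gives

$$\operatorname{rank}\mathbf C_Z=\operatorname{rank}[\mathbf C_Z\ \ \mathbf d_Z]=\operatorname{rank}\mathbf S_Z.$$

If $\theta_j>0$, column $j$ of $\mathbf S_Z$ is zero, because $\mathbf 0\preceq\theta_j\mathbf s_j\preceq\mathbf S\boldsymbol\theta$. If $\theta_j=0$, then $\ell_j\in Z$ by (7), and column $j$ holds the only non-zero entry of row $\ell_j$. Hence the columns with $\theta_j=0$ are linearly independent and all the others vanish. This proves (6). ∎

**Proof of Theorem 1.** By Lemma 2, the affine bijection (5) carries $\mathcal F$ onto $\Delta$. It sends $\boldsymbol\alpha_i$ to $\mathbf e_i$, so Section 3.1 gives (a). By (6), $\operatorname{rank}\mathbf C_Z=N-1$ exactly when $\boldsymbol\theta\in\Delta$ has $N-1$ zero entries, that is, when $\boldsymbol\theta$ is some $\mathbf e_i$ and $\boldsymbol\alpha=\boldsymbol\alpha_i$. This gives (b). ∎
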